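# Linearity Is Almost Necessary for d-Separation in Causal Processes with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based algorithms such as CCD and CCI discover feedback by reading conditional independence as d-separation. Spirtes justified this reading for linear structural equation models in 1995. We prove converses of his theorem for analytic models with real-valued variables and invertible errors. First, a single conditional independence between two separated variables on a cycle forces the equations at one of them to be linear after a change of units. This holds with latent variables and selection bias elsewhere in the graph. Second, we characterize, on every directed graph, the models in which d-separation holds under all randomized edge interventions: they are those in which each such intervention leaves every feedback component linear outside one clique. Third, a family of equations supports d-separation on all graphs if and only if one change of units makes the whole family linear. These results need no faithfulness assumption.

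## 1. The Problem

Many causal processes contain feedback, and their mechanisms often saturate or interact. Scientists would therefore like to discover cyclic causal structure without committing to a functional form. In the acyclic case this poses no difficulty, because d-separation implies conditional independence (CI) whatever the equations are.

Several algorithms carry d-separation over to the cyclic case. CCD (Richardson, 1996) does so without latent variables, and Hyttinen et al. (2013) encode d-separation for a SAT solver. CCI (Strobl, 2018) handles cycles, latent variables and selection bias together, and it accepts any CI test, including a nonparametric one. For continuous data, the justification of these methods is a theorem of Spirtes (1995) and Koster (1996): d-separation implies CI when the equations are linear.

Little is known beyond that theorem. Spirtes gave a nonlinear counterexample. Pearl and Dechter (1996) treated discrete variables, under a hypothesis that Neal (2000) showed must be strengthened. Hyttinen et al. (2013) noted that no general characterization of the valid parameterizations was known. Recent accounts still list the sufficient conditions of acyclicity, discreteness and linearity (Bongers et al., 2021; Yao and Mooij, 2025). Work on nonlinear feedback has instead adopted the weaker criterion of σ-separation (Spirtes, 1995; Forré and Mooij, 2017). Under that criterion every cyclic graph is equivalent to an acyclic one, so CI tests cannot establish that feedback exists (Mooij and Claassen, 2020).

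This paper determines how far d-separation extends. We find that CI relations, which never restrict the equations of an acyclic process, force a cyclic process to be almost linear. Sections 2 and 3 give the background, and Section 4 defines almost linear models. Section 5 states the results, and Section 6 traces an example. Section 7 presents the steps of the main argument, Section 8 gives two further examples, and Section 9 concludes. The longer proofs appear in the Appendix.

## 2. Graph Terminology

Let $\mathbb G$ be a finite directed graph without self-loops. Vertex $i$ carries the variable $X_i$. The *family* of $i$ is $\mathrm{Fa}(i)=\{i\}\cup\mathrm{Pa}(i)$. We write $\mathrm{Anc}(U)$ for the ancestors of $U$, including $U$ itself, and call $U$ *ancestral* if $\mathrm{Anc}(U)=U$. Paths and cycles are directed and do not repeat vertices. A *feedback component* is a strongly connected component with at least two vertices.

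Two distinct vertices are *linked in* $U$ if both belong to $\mathrm{Fa}(i)$ for some $i\in U$. The *moral graph* of an ancestral set $U$ joins the pairs that are linked in $U$. A set $C$ *d-separates* $A$ and $B$ if and only if it separates them in the moral graph of $\mathrm{Anc}(A\cup B\cup C)$ (Spirtes, 1995). We call a model *Markov* if every d-separation in its graph implies the corresponding CI.

Where latent variables and selection bias matter, $\mathbf O$ and $\mathbf L$ denote the observed and latent variables. The selection variables $\mathbf S$ are additional childless binary vertices. Each equals 1 with a positive probability depending on its parents, and we observe the distribution of $\mathbf O$ given $\mathbf S=1$.

## 3. Directed Cyclic Graphs as Nonlinear Causal Processes

A structural equation model with independent errors (SEM-IE) consists of equations $X_i=g_i(X_{\mathrm{Pa}(i)},\varepsilon_i)$. All variables and errors are real-valued. As in Spirtes (1995), we require that each error can be recovered from its family:

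**(R1)** Each $g_i$ is real analytic, $\partial g_i/\partial\varepsilon_i>0$, and $\varepsilon_i\mapsto g_i(x,\varepsilon_i)$ is onto $\mathbb R$. Each $\varepsilon_i$ has a positive smooth density $p_i$.

We can then write $\varepsilon_i=e_i(x_{\mathrm{Fa}(i)})$ with $e_i$ analytic. Let $\partial_j=\partial/\partial x_j$. The *gain* of the edge $j\to i$ is
$$r_{ij}(x)=(\partial_jg_i)\big(x_{\mathrm{Pa}(i)},e_i(x)\big),$$
an analytic function of $x_{\mathrm{Fa}(i)}$. We also write $r_e$ for the gain of an edge $e$, and $R$ for the matrix of gains. The *loop gain* $P_\gamma$ of a cycle $\gamma$ is the product of the gains along it.

Our main theorem uses a randomized version of edge interventions (Janzing et al., 2013; Shpitser and Tchetgen Tchetgen, 2016).

**Definition 1.** (Opening) To *open* an edge $j\to i$, add a new parentless standard Gaussian variable and substitute it for $X_j$ in $g_i$. The new vertex, a *stand-in* for $j$, replaces $j$ as a parent of $i$. An *opening* of an SEM-IE results from opening any set of edges, possibly none.

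Opening changes no function $g_i$. Linear, additive-noise and other classes defined by the form of their equations are therefore closed under it.

**Definition 2.** (Regular SEM-IE) An SEM-IE is *regular* if it satisfies (R1) and the following:

**(R2)** The gain of every edge on a cycle is bounded and not identically zero.

**(R3)** In every opening, the equations have exactly one solution for each value of the errors, and $\det(\mathbb I-R)$ never vanishes.

For example, suppose there are $\lambda_i>0$ and $\rho<1$ with $\sum_j\lambda_j|\partial_jg_i|\le\rho\lambda_i$, where $j$ ranges over the component of $i$. The equations of each component are then a contraction, which gives boundedness and (R3).

The Jacobian of $x\mapsto(e_i(x))_i$ is $\mathrm{diag}(\partial_ie_i)(\mathbb I-R)$. By (R3), the equations of an ancestral set $U$ are uniquely solvable on their own. A change of variables thus gives
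$$f(x_U)=\prod_{i\in U}q_i(x_{\mathrm{Fa}(i)})\prod_{K\subseteq U}|D_K(x)|,\qquad D_K=\det(\mathbb I-R_{KK}).\tag{1}$$
Here $q_i=p_i(e_i)\,\partial_ie_i$, and $K$ ranges over feedback components. A selection variable contributes one more factor on its family. The observation that the Markov property hinges on this Jacobian is due to Spirtes (1995); see also Forré and Mooij (2017).

Within a component we put $H=(\mathbb I-R_{KK})^{-1}$ and call $H_{ba}$ the *total effect* of $a$ on $b$.

## 4. Almost Linear SEM-IEs

A *unit* for $X_i$ is an analytic function $h_i$ on $\mathbb R$ with $h_i'>0$. Measuring each $X_i$ as $h_i(X_i)$ turns the gain $r_{ij}$ into $r_{ij}\,h_i'(x_i)/h_j'(x_j)$. It leaves loop gains, the determinants $D_K$ and CI relations unchanged.

**Definition 3.** (Almost Linear) A regular SEM-IE is *almost linear* if every feedback component $K$ admits units and a vertex set $N$ such that:

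1. any two members of $N$ are linked in $K$;
2. in these units, the gain of every edge inside $K$ is a function of $x_N$ alone.

**Proposition 1.** *An almost linear SEM-IE is Markov. Moreover, the equation of every $i\in K\setminus N$ has the form*
$$h_i(X_i)=\sum_{j\in K\setminus N}B_{ij}(X_N)\,h_j(X_j)+\phi_i(X_N)+\eta_i(X_{\mathrm{Pa}(i)\setminus K},\varepsilon_i).\tag{2}$$

*Proof.* Each $D_K$ depends only on $x_N$. Hence (1) factorizes over complete sets of the moral graph of $U$, and separation in that graph implies CI (Lauritzen, 1996, Proposition 3.8).

For (2), the derivatives of $h_i\circ g_i$ with respect to $h_j(x_j)$, $j\in K$, are the new gains. They depend only on $x_N$, and so not on $\varepsilon_i$, because $i\notin N$. Integrate them from a base point, first along $K\cap N$ and then along $K\setminus N$. ∎

The set $N$ is a clique of the moral graph. In a graph of bounded degree it therefore has bounded size, however large the component is.

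Linear models have $N=\emptyset$. We may also give one vertex $v$ of each component an arbitrary equation, let the other equations be linear in the variables of that component with constant coefficients, and take $N=\mathrm{Fa}(v)$. Every opening of such a regular model is again almost linear.

## 5. Overview of the Results

We prove converses of Spirtes' theorem at three levels: one independence, one process and one parameterization. The first concerns the observational distribution only.

**Definition 4.** (Relay) A vertex $a$ of a feedback component $K$ is a *relay* if it has exactly one parent $p$ in $K$, it has exactly one child $i$ that lies on a cycle, and $i$ has no other parent in $K$. The process is *linear at* $a$ if, for each value of the parents outside $K$, the equations of $a$ and $i$ can be written as
$$h(X_a)=\phi(X_p)+\eta_a(\varepsilon_a),\qquad k(X_i)=B\,h(X_a)+\eta_i(\varepsilon_i),\tag{3}$$
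with units $h,k$ and a constant $B$.

Thus both errors are additive, and $X_a$ acts linearly in the same unit that makes its own error additive.

**Theorem 1.** *(One Independence) Consider a regular SEM-IE with latent and selection variables. Let $K$ be a feedback component whose gains never vanish, and put $U=\mathrm{Anc}(K\cup\mathbf S)$. Let $a,b$ be observed relays of $K$ that are linked in $U$ neither to each other nor to a latent variable. Assume that either*

*(i) $K$ is a single cycle, possibly containing latent variables; or*

*(ii) $K$ and its parents are observed, and $H_{ab}H_{ba}$ is not identically zero.*

*Put $W=(\mathbf O\cap U)\setminus\{a,b\}$, so that $W\cup\mathbf S$ d-separates $a$ and $b$. Then*
$$X_a\perp\!\!\!\perp X_b\mid X_W,\mathbf S=1\quad\Longleftrightarrow\quad\text{the process is linear at $a$ or at $b$.}$$

The condition on total effects holds, for instance, in every contraction with positive gains.

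**Corollary 1.** *Let $\mathbb G$ be a cycle with at least four vertices. A regular SEM-IE on $\mathbb G$ with non-vanishing gains is Markov if and only if, in suitable units, all of its equations except at most one are linear with additive errors.*

The main theorem places no restriction on the graph and allows non-monotone effects.

**Theorem 2.** *(One Process) For a regular SEM-IE with any directed graph, the following are equivalent:*

1. *Every opening is Markov.*
2. *Every opening is almost linear.*

*Consequently, d-separation is valid throughout a class of regular SEM-IEs closed under opening if and only if every member of the class is almost linear.*

The proof that (1) implies (2) uses only CIs among stand-ins and vertices on cycles, so all other variables may be latent. Section 8 shows that the theorem fails if openings are replaced by interventions on vertices.

The exceptional clique disappears when an equation may be used more than once.

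**Theorem 3.** *(One Parameterization) Let $\mathcal F$ be a family of functions $g(z_1,\dots,z_k,\varepsilon)$, where $k\ge1$ may vary. Suppose each satisfies (R1), depends on every argument, and has $\sup\sum_j|\partial g/\partial z_j|<1$. The following are equivalent:*

1. *Every regular SEM-IE whose vertices with parents use members of $\mathcal F$ is Markov.*
2. *There is one unit $h$ such that every $g\in\mathcal F$ satisfies $h(g(z,\varepsilon))=\sum_jB_jh(z_j)+\eta(\varepsilon)$, for some constants $B_j$ and some function $\eta$.*

These results delimit the scope of CCI. Its soundness proof (Strobl, 2018, Theorem 2) uses linearity only to obtain the Markov property. Proposition 1 therefore extends that guarantee to all almost linear SEM-IEs that are d-separation faithful. By Theorem 2, the Markov premise fails in any class of regular models that is closed under opening and contains a model of another kind, whichever CI test is used.

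## 6. Example Trace

Consider the graph on which Strobl traces CCI. It has the cycle $O_2\to O_4\to O_3\to O_2$, the edge $O_5\to O_4$, and a latent common cause $L_1$ of $O_1$ and $O_2$. The set $\{O_2,O_4\}$ d-separates $O_3$ and $O_5$. We change the equations one at a time, keeping the model regular.

1. All equations are linear. The loop gain is constant, and the model is Markov.
2. We give $O_4$ an arbitrary equation in which the gain of $O_2\to O_4$ depends on $O_5$. The model is almost linear with $N=\{O_2,O_4,O_5\}$, so it remains Markov.
3. We also set $O_2=\phi(O_3)+L_1+\varepsilon_2$ with $\phi$ nonlinear. The loop gain now depends on the unlinked variables $O_3$ and $O_5$. The factor $1-P_\gamma$ in (1) does not involve $L_1$, and the computation in Lemma 2 below shows that it does not split. Hence $O_3$ and $O_5$ are dependent given $\{O_2,O_4\}$, for every choice of error densities.

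## 7. Details

We now describe the argument for Theorem 2. All SEM-IEs in this section are regular. We repeatedly use the fact that a product of analytic functions on $\mathbb R^n$ vanishes identically only if one factor does.

### 7.1. Step 1: From Independence to Determinants

**Lemma 1.** *If the SEM-IE is Markov, $U$ is ancestral, and distinct $a,b\in U$ are not linked in $U$, then $\partial_a\partial_b\log|\det(\mathbb I-R_{UU})|=0$.*

*Proof.* The set $U\setminus\{a,b\}$ d-separates $a$ and $b$. The positive smooth density (1) therefore satisfies $\partial_a\partial_b\log f=0$. No $q_i$ involves both variables. ∎

### 7.2. Step 2: A Single Cycle

**Lemma 2.** *If a Markov SEM-IE has exactly one cycle $\gamma$, then any two variables on which $P=P_\gamma$ depends are linked in $\mathrm{Anc}(\gamma)$.*

*Proof.* Let $a,b\in\mathrm{Anc}(\gamma)$ be unlinked. No gain involves both, so
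$$P\,\partial_a\partial_bP=\partial_aP\,\partial_bP.$$
The determinant equals $1-P$, so Lemma 1 gives
$$(1-P)\,\partial_a\partial_bP=-\partial_aP\,\partial_bP.$$
Adding the two equations yields $\partial_a\partial_bP=0$. Hence $\partial_aP\,\partial_bP=0$, and one factor vanishes identically. ∎

### 7.3. Step 3: Overlapping Cycles

When cycles overlap, their contributions to the determinant can cancel. The next lemma shows that they cannot cancel in all subgraphs at once. It is the central step, and it assumes nothing about signs.

**Lemma 3.** *Give each edge $e$ of a strongly connected graph real numbers $r_e\ne0$, $\alpha_e$ and $\beta_e$. For an edge set $T$, let $R^T(s,t)$ have the entry $r_e\exp(s\alpha_e+t\beta_e)$ for each $e\in T$ and zeros elsewhere. Put $D_T=\det(\mathbb I-R^T)$. Suppose that, at $s=t=0$, every $T$ satisfies*
$$D_T\ne0\qquad\text{and}\qquad\partial_s\partial_t\log|D_T|=0.$$
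*Then $\alpha$ sums to zero around every cycle, or $\beta$ sums to zero around every cycle.*

For a feedback component $K$, let $N_K$ be the set of variables on which the loop gain of at least one cycle in $K$ depends.

**Lemma 4.** *If every opening is Markov, then any two members of $N_K$ are linked in $K$.*

### 7.4. Step 4: Recovering the Units

Lemma 4 constrains products of gains, whereas Definition 3 concerns each gain separately. We pass from one to the other by constructing units. The idea that constant products around all loops should come from a change of coordinates is familiar from dynamical systems (Livšic, 1972). Here we must also show that all cycles through a vertex agree on its unit, and that this unit involves no other variable.

**Lemma 5.** *If every opening is Markov, then the SEM-IE is almost linear. For components with at least three vertices, we may take $N=N_K$.*

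## 8. Further Examples

### 8.1. Interventions on Vertices Do Not Suffice

For $n\ge4$ and indices modulo $n$, consider a ring of controllers:
$$Y_t=\tfrac12V_{t-1}+\tfrac12\tanh\big(V_t-\tfrac12V_{t-1}\big)+\varepsilon_t,\qquad V_t=Y_t+\varepsilon_t'.$$
This is a contraction with $\lambda_V=1$ and $\lambda_Y=\rho=\sqrt3/2$.

The graph has $n$ disjoint 2-cycles, with loop gains $P_t=\frac12\mathrm{sech}^2(V_t-\frac12V_{t-1})$. Its only other cycle passes through all vertices and has loop gain $2^{-n}\prod_t(1-P_t)$. Hence
$$\det(\mathbb I-R)=(1-2^{-n})\prod_t(1-P_t).$$
Each factor lives on one family, so the model is Markov. Randomizing any nonempty set of vertices destroys the long cycle and leaves a product of some of the same factors. The model thus stays Markov under all such interventions.

However, its loop gains depend on the unlinked variables $V_1$ and $V_3$, so it is not almost linear.

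### 8.2. Feedback versus Selection Bias

Take $n\ge4$ independent standard Gaussians in a ring. Select each consecutive pair $(x,y)$ with probability
$$w(x,y)=\exp\{\tfrac13(x^3y+xy^3)-xy-x^4-y^4-1\}<1.$$
The selection graph and the directed $n$-cycle have the same d-separations among these variables, so CCI cannot distinguish them. Corollary 1 nevertheless shows that no regular SEM-IE on the cycle with non-vanishing gains has the selected density $f$.

Suppose one did. For some consecutive pair, the only factor of (1) containing both variables would be a function of $k(y)-Bh(x)$ with $B\neq0$, up to univariate terms. The zero set of $\partial_x\partial_y\log f$ would then be a union of strictly monotone level curves of $k(y)-Bh(x)$. But $\partial_x\partial_y\log f=x^2+y^2-1$, and the level curve through $(0,1)$ leaves the unit circle.

## 9. Conclusion

Within regular models, the linearity assumption behind CCD and CCI is close to necessary. It can be relaxed to allow unknown units, arbitrary equations off the cycles, and nonlinearity within one clique per feedback component. No class closed under opening relaxes it further. Theorem 1 also gives CI tests a new use, since they can certify the functional form of part of a feedback loop from observational data. Our proofs cover scalar variables and analytic equations with invertible errors. Vector-valued variables and less regular equations remain open.

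## 10. Appendix: Proofs

### 10.1. Utility Facts

**(F1)** Let $H=(\mathbb I-R)^{-1}$. Multiply the weights of two distinct edges $u_1\to v_1$ and $u_2\to v_2$ by $\exp(s)$ and $\exp(t)$. At $s=t=0$,
$$\partial_s\partial_t\log|\det(\mathbb I-R)|=-\mathrm{tr}(H\,\partial_sR\,H\,\partial_tR)=-r_{v_1u_1}r_{v_2u_2}H_{u_2v_1}H_{u_1v_2}.$$

**(F2)** (Mason, 1956) The product $H_{vu}\det(\mathbb I-R)$ is a sum over all paths from $u$ to $v$. Each term is the product of the weights on the path, times the principal minor of $\mathbb I-R$ on the vertices off the path. For $u=v$, only the trivial path occurs.

**(F3)** (Ear decomposition; Bang-Jensen and Gutin, 2009, Section 5.3) A strongly connected graph can be built from any of its cycles by successively adding *ears*. An ear is a path, or a cycle, that meets the part already built exactly in its endpoints. Every stage is strongly connected.

**(F4)** If $u$ and $v$ are distinct parents of $i$, then
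$$\partial_vr_{iu}+r_{iv}\,\partial_ir_{iu}=\partial_ur_{iv}+r_{iu}\,\partial_ir_{iv}.$$
By the chain rule, both sides equal $\partial_u\partial_vg_i$ evaluated at $\varepsilon_i=e_i(x)$.

### 10.2. Step 3: Overlapping Cycles

*Proof of Lemma 3.* Suppose the conclusion fails. Choose an inclusion-minimal strongly connected edge set $T$ such that each of $\alpha$ and $\beta$ has a nonzero sum around some cycle of $T$. We show that $\partial_s\partial_t\log|D_T|\ne0$ at the origin.

If $T$ is a single cycle, let $P$ be its weight, and let $A,B\ne0$ be the two sums. Then $D_T=1-P\exp(sA+tB)$, and the mixed derivative is $-ABP/(1-P)^2\ne0$.

Otherwise, remove the last ear of an ear decomposition of $T$ to obtain $T_1$. By minimality, one of the two labelings, say $\alpha$, sums to zero around every cycle of $T_1$. Since $T_1$ is strongly connected, there are numbers $c_v$ with $\alpha_{u\to v}=c_v-c_u$ on $T_1$. Extend $c$ along the removed ear so that this equation holds on all its edges except the last one, $e_1$.

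Subtracting $c_v-c_u$ from each $\alpha_{u\to v}$ conjugates $R^T$ by a diagonal matrix. It changes neither $D_T$ nor any cycle sum. We may therefore assume that, on $T$, the labeling $\alpha$ is nonzero exactly at $e_1=(u_1\to v_1)$.

Now start a second ear decomposition from a cycle through $e_1$, and remove its last ear to obtain $T_2$. The labeling $\alpha$ has a nonzero sum around that cycle. By minimality, $\beta$ sums to zero around every cycle of $T_2$. As before, we may assume that $\beta$ is nonzero exactly at one edge $e_2=(u_2\to v_2)$ of $T\setminus T_2$. In particular, $e_2\ne e_1$.

By (F1), it remains to show that $H_{u_2v_1}$ and $H_{u_1v_2}$ are nonzero, where $H=(\mathbb I-R^T)^{-1}$. We claim that $T$ contains exactly one path from $v_1$ to $u_2$.

Fix a path $\sigma$ from $v_2$ to $u_1$. For any path $\pi$ from $v_1$ to $u_2$, the edges of the closed walk $e_1\pi e_2\sigma$ form a strongly connected set containing $e_1$ and $e_2$. By minimality, this set is all of $T$.

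Suppose two different paths $\pi,\pi'$ lead from $v_1$ to $u_2$. They first diverge at some vertex $u\ne u_2$, along edges $d\in\pi\setminus\pi'$ and $d'\in\pi'\setminus\pi$. Both closed walks cover $T$, so $d$ and $d'$ belong to $\sigma\cup\{e_1,e_2\}$. Neither equals $e_2$, because $u\ne u_2$. But the edges of $\sigma\cup\{e_1\}$ have distinct tails, whereas $d$ and $d'$ both leave $u$. This proves the claim.

The sum in (F2) for $H_{u_2v_1}$ thus has one term. Its principal minor is $D_{T'}$, where $T'$ consists of the edges of $T$ that do not touch the path. This minor is nonzero by hypothesis, so $H_{u_2v_1}\ne0$. By symmetry, $H_{u_1v_2}\ne0$. ∎

In an opening, call $a$ and its stand-ins the *representatives* of $a$. The new family of a vertex $i$ contains exactly one representative of each member of its original family. Two consequences follow:

- Distinct representatives of the same vertex are never linked.
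- If $a$ and $b$ are not linked in $K$, then no representative of $a$ is linked in $K$ to a representative of $b$.

*Proof of Lemma 4.* Suppose distinct $a,b\in N_K$ are not linked in $K$. For a set $T$ of edges inside $K$, open all edges not in $T$. The set consisting of $K$ and the stand-ins that feed it is ancestral. By Lemma 1, its log-determinant has zero mixed derivative with respect to any representative of $a$ and any representative of $b$.

Set each stand-in equal to the variable it represents. The chain rule gives
$$\partial_a\partial_b\log|\det(\mathbb I-R^T(x))|=0,\tag{4}$$
where $R^T(x)$ retains only the original gains on $T$. This determinant is nonzero by (R3).

By analyticity, some point $x$ has all gains in $K$ nonzero, with $\partial_aP_\gamma\ne0$ and $\partial_bP_{\gamma'}\ne0$ for some cycles $\gamma,\gamma'$ of $K$. At this point put $\alpha_e=\partial_ar_e/r_e$ and $\beta_e=\partial_br_e/r_e$.

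No gain in $K$ involves both $a$ and $b$, so the left side of (4) is exactly the mixed derivative in Lemma 3. Yet $\alpha$ sums to $\partial_aP_\gamma/P_\gamma\ne0$ around $\gamma$, and $\beta$ has a nonzero sum around $\gamma'$. This contradicts Lemma 3. ∎

### 10.3. Step 4: Recovering the Units

*Proof of Lemma 5.* For a cycle $\gamma$, let $P^\circ_\gamma$ be its loop gain after all other edges have been opened. By Lemma 2, $P^\circ_\gamma$ depends only on pairwise linked variables. In particular, it depends on at most one representative of each vertex.

Suppose first that $K=\{i,j\}$. The stand-ins feeding $i$ are not linked to those feeding $j$, so at most one of the two gains depends on a parent outside $K$. Say that $r_{ji}$ does not. Then $N=\mathrm{Fa}(i)$ satisfies Definition 3 in the original units.

Now let $|K|\ge3$ and fix $a\notin N_K$. Call a line parallel to the $x_a$-axis *good* if all loop gains of $K$ are nonzero on it. Loop gains do not depend on $x_a$, so the good lines fill a dense open set. No gain in $K$ vanishes anywhere on a good line. We take logarithmic derivatives on this set.

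*Claim 1. If $a$ is not an endpoint of an edge $e$ in $K$, then $\partial_ar_e=0$. If $p\to a\to i$ lies on a cycle of $K$, then $\partial_a(r_{ap}r_{ia})=0$.*

Take a cycle $\gamma$ containing the edges in question. By the chain rule, $0=\partial_a\log|P_\gamma|$ is a sum with one term for each representative of $a$ in $P^\circ_\gamma$. A stand-in occurs in a single gain $r_e$ and contributes $\partial_a\log|r_e|$. If $a$ lies on $\gamma$, then $x_a$ itself contributes $\partial_a\log|r_{ap}r_{ia}|$. At most one term is not identically zero, so all of them vanish.

From now on let $a\in K\setminus N_K$. For each parent $p\in K$ of $a$, put $m_p=\partial_a\log|r_{ap}|$.

*Claim 2. The function $m_p$ depends only on $(x_a,x_p)$. If $p\to a$ lies on a cycle with at least three vertices, it depends only on $x_a$.*

Let $p\to a\to i$ lie on a cycle $\gamma$. Claim 1 gives $m_p=-\partial_a\log|r_{ia}|$. Suppose this function depends on $x_c$ for some $c\ne a$. After opening the edges off $\gamma$, let $c_1$ and $c_2$ be the representatives of $c$ in $r_{ap}$ and $r_{ia}$, respectively.

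If $c_1\ne c_2$, then $\partial_a\log|P^\circ_\gamma|$ depends on both, because each occurs in just one of its two summands. Then $P^\circ_\gamma$ depends on two representatives of $c$, which is impossible. Hence $c_1=c_2$. A stand-in has only one child, so both equal $x_c$, and therefore $c=p=i$. This proves the claim.

*Claim 3. All the functions $m_p$ equal a single function $m(x_a)$.*

We have two cases.

1. *The vertex $a$ has at least two parents in $K$.* Take any two of them, $p$ and $q$. By Claim 2, the functions $\mu=\partial_q\log|r_{ap}|$ and $\nu=\partial_p\log|r_{aq}|$ do not depend on $x_a$. On a good line, $u=r_{ap}$ and $v=r_{aq}$ are bounded, nowhere zero functions of $x_a$. Fact (F4) reads
$$uv'-vu'=\mu u-\nu v.$$
Put $w=v/u$ and change variables by $dy=dx_a/u$. Since $u$ is bounded, $y$ ranges over all of $\mathbb R$. The equation becomes $dw/dy=\mu-\nu w$.

   Suppose $w$ is not constant. If $\nu=0$, then $w$ is affine and has a zero, which is impossible. If $\nu\ne0$, then $|w|$ grows exponentially at one end of the line, so $\int|dy/w|$ converges at that end. But this integral equals $\int|dx_a/v|$, which diverges at both ends because $v$ is bounded.

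   Hence $w$ is constant on the line, and $m_p=m_q$. By Claim 2, this common function depends only on $x_a$.

2. *The vertex $a$ has exactly one parent $p$ in $K$.* By Claim 2, we may assume that the only cycle through $a$ is $p\to a\to p$. Since $K$ is strongly connected and $|K|\ge3$, the vertex $p$ has another parent $q\in K$. Claim 1 gives $\partial_ar_{pq}=0$. Applying (F4) at $p$ and dividing by $r_{pa}$ yields
$$\partial_q\log|r_{pa}|+r_{pq}\,\partial_p\log|r_{pa}|=\partial_pr_{pq}.$$
Differentiate with respect to $x_a$ and use $\partial_a\log|r_{pa}|=-m_p$. We obtain $\partial_qm_p+r_{pq}\,\partial_pm_p=0$. The first term vanishes by Claim 2, so $\partial_pm_p=0$.

This proves Claim 3. Restricting to a good line shows that $m$ is analytic on all of $\mathbb R$.

Define a unit by $h_a'=\exp(-\int m)$ for each $a\in K\setminus N_K$, and keep the original units elsewhere. For such a vertex $a$, consider the logarithmic derivative of each new gain with respect to $x_a$.

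- For an edge into $a$, it is $m-m=0$.
- An edge out of $a$ follows some edge into $a$ on a cycle, so Claim 1 gives $-m+m=0$.
- For every other edge, it is zero by Claim 1.

Claim 1 also excludes dependence on variables outside $K\cup N_K$. All new gains therefore depend only on $x_{N_K}$, and Lemma 4 completes the proof. ∎

### 10.4. Main Results

*Proof of Theorem 1.* Let $p\to a\to i$ be the two edges of $K$ at $a$, and put $\pi_a=r_{ap}r_{ia}$. Define $\pi_b$ likewise. We have $p\ne i$, since otherwise $K=\{a,i\}$ and $b$ would be linked to $a$.

We first show that the process is linear at $a$ if and only if $\partial_a\pi_a=0$. Fix the parents outside $K$. If (3) holds, then $\pi_a=B\phi'(x_p)/k'(x_i)$, which does not depend on $x_a$.

Conversely, suppose $\partial_a\log|r_{ap}|=-\partial_a\log|r_{ia}|$. The left side depends on $(x_a,x_p)$ and the right side on $(x_a,x_i)$, so both depend only on $x_a$. Since the gains never vanish, we can write
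$$r_{ap}=\phi'(x_p)/h'(x_a),\qquad r_{ia}=B\,h'(x_a)/k'(x_i),$$
with units $h,k$. Then $h(g_a)-\phi(x_p)$ does not depend on $x_p$, and $k(g_i)-Bh(x_a)$ does not depend on $x_a$. This is (3).

Next we compute the observed density. The only gains in $K$ that involve $x_a$ are $r_{ap}$ and $r_{ia}$, and every cycle uses both or neither. The same holds for $b$, and the four edges are distinct. Expanding the determinant over collections of disjoint cycles gives
$$D_K=(1,\pi_a)\,M\,(1,\pi_b)^{\top},$$
where the $2\times2$ matrix $M$ involves neither $x_a$ nor $x_b$. No other determinant in (1) involves these variables, because a relay has no child in another feedback component.

The functions $\pi_a$ and $\pi_b$, and all family factors containing $a$ or $b$, are free of latent variables. Also, $D_K$ has constant sign. The selected density is therefore
$$f(x_a,x_b,x_W)=\pm\,u(x_a,x_W)\,v(x_b,x_W)\int\tau(x_W,x_L)\,(1,\pi_a)M(1,\pi_b)^\top dx_L,$$
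where $u,v,\tau>0$ and $L=\mathbf L\cap U$. If $\partial_a\pi_a=0$ or $\partial_b\pi_b=0$, this expression factorizes and the CI holds.

Suppose instead that neither derivative vanishes identically. For almost every $x_W$, the function $\pi_a$ is non-constant in $x_a$, the function $\pi_b$ is non-constant in $x_b$, and the integral is finite for almost every $(x_a,x_b)$. Evaluating at two suitable values of each variable shows that the entries of $\tau M$ are integrable. Put $\bar M=\int\tau M\,dx_L$.

If $\bar M$ is invertible, then $(1,\pi_a)\bar M(1,\pi_b)^\top$ has a nonzero $2\times2$ minor as a function of $(x_a,x_b)$, so it does not factorize. It thus suffices to show that $\bar M$ is invertible for almost every $x_W$.

In case (i), $M=\mathrm{diag}(1,-Q)$, where $Q$ is the product of the remaining gains on the cycle. Since $Q$ has constant sign, $\bar M$ is invertible.

In case (ii), $M$ depends only on $x_W$, so $\bar M$ is a positive multiple of $M$. Apply (F1) to the edges of $K$ leaving $a$ and $b$. The identity $H=\mathbb I+HR_{KK}$ gives $H_{ba}=H_{bi}r_{ia}$, and similarly for $H_{ab}$. We obtain
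$$\pi_a\pi_b\det M/D_K^2=-H_{ab}H_{ba}.$$
The analytic function $\det M$ is therefore nonzero almost everywhere. ∎

*Proof of Corollary 1.* Proposition 1 gives sufficiency. For necessity, every vertex is a relay. By Theorem 1, the vertices at which the process is not linear are pairwise adjacent, so they lie in some pair $\{v-1,v\}$.

Thus (3) holds at each of $v+1,\dots,v-2$. Two consecutive instances of (3) describe the same equation, and its gain determines the unit of its left side up to an affine map. The units can therefore be chosen consistently. Finally, the equation of $v+1$ contains a term $\phi(X_v)$ with $\phi'\ne0$. Take $\pm\phi$ as the unit of $X_v$. Every equation except that of $v$ is now linear. ∎

*Proof of Theorem 2.* Proposition 1 shows that (2) implies (1). For the converse, fix an opening. It is regular, and its own openings are openings of the original model, up to isolated vertices. They are all Markov, so Lemma 5 shows that the fixed opening is almost linear. ∎

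*Proof of Theorem 3.* Under (2), every such model is almost linear with $N=\emptyset$, and hence Markov.

Assume (1). Call a member of $\mathcal F$ together with one of its arguments $z_j$ a *slot*. Given slots $\sigma$ and $\tau$, build a 4-cycle whose edges use $\sigma,\tau,\sigma,\tau$ in this order. Feed every remaining argument with its own parentless variable. This model is a contraction, so it is regular and Markov.

Rotation by two steps preserves its loop gain and sends each variable to one not linked with it. By Lemma 2, the loop gain depends on no variable. It is nonzero by analyticity. Consequently, the gain $r_\sigma(x,z)$ of each slot never vanishes and depends only on its output $x$ and its own input $z$.

Differentiating at a vertex between the two slots gives
$$\partial_x\log|r_\sigma(x,z)|=-\partial_x\log|r_\tau(x',x)|\qquad\text{for all }z,x,x'.$$
The left side does not involve $(\tau,x')$, and the right side does not involve $(\sigma,z)$. Both therefore equal one function $m(x)$, common to all slots. Put $h'=\exp(-\int m)$. Then every $r_\sigma(x,z)\,h'(x)/h'(z)$ is constant, and integration yields (2). ∎
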